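# A SHORT PROOF OF THE ASYMPTOTIC OPTIMALITY OF MALLOWS MODEL AVERAGING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang (2021) proved that Mallows model averaging is asymptotically optimal over the whole weight simplex when the errors are independent and homoscedastic with bounded fourth moments, and the squared number of models is negligible relative to the minimum risk. We give a short, self-contained proof under the same assumptions. It uses one variance bound at a fixed weight vector and one application of the Cauchy–Schwarz inequality. The argument also covers jackknife model averaging under Zhang's four assumptions and an additional condition comparing the jackknife risk with the risk. An example shows that this additional condition cannot be dropped.

## 1. INTRODUCTION

A rule for weighting least squares estimators is called asymptotically optimal if the ratio of its loss to the loss of the best weights tends to one in probability. Hansen (2007) established this property for Mallows model averaging (MMA) with nested models and a discrete weight set. Wan, Zhang, and Zou (2010) allowed non-nested models and continuous weights, under a condition involving the risk of every candidate model. The main theorem of Zhang (2021, Thm. 1) avoids that condition. For independent homoscedastic errors, it needs only bounded fourth moments and $M_n^2/\xi_n\to0$, where $M_n$ is the number of models and $\xi_n$ is the minimum averaging risk.

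Two lines of work are closest to ours. The first keeps the fourth-moment condition. Zhang (2021) reduces the theorem to four uniform limits and proves each through its own covariance calculation. Peng (2025) combines those results with a shifted empirical process argument to bound the risk of MMA. The second line assumes light tails. Bellec (2018) gives an oracle inequality for Gaussian errors. Peng (2026) uses chaining and peeling to bound the excess loss by a term of order $M_n$ for sub-Gaussian errors. That bound is sharper than ours, but it does not cover errors with only four moments.

This article proves Zhang's main theorem from one observation. The loss and the criterion are quadratic in the weights, so their fluctuations lie in a linear space spanned by $M_n^2+M_n$ random variables. In such a space, all elements are simultaneously at most $O_p(M_n)$ times their own root mean squares. It therefore suffices to bound a variance at a fixed weight vector.

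The same argument applies to jackknife model averaging (JMA), which is the subject of Zhang's second theorem. Here we add an assumption, because that theorem is false as stated: we give a design with a growing mean that satisfies all of its hypotheses and violates its conclusion. The added assumption is a risk comparison that the original proof takes as given.

Section 2 fixes the notation. Sections 3 and 4 treat MMA and JMA, and Section 5 concludes. All proofs are in the Appendixes. The proof of the main theorem is complete in Appendixes A.1 and A.2.

## 2. MODELS AND MODEL AVERAGING

The setting is that of Zhang (2021). The pairs $(y_i,x_i)$, $i=1,\ldots,n$, are independent, and

$$y_i=\mu_i+e_i,\qquad \mu_i=\mathbb E(y_i|x_i),\qquad \sigma_i^2=\mathbb E(e_i^2|x_i).$$

Write $y,\mu,e$ for the corresponding vectors and $\Omega=\mathrm{diag}(\sigma_1^2,\ldots,\sigma_n^2)$.

Model $m\in\{1,\ldots,M_n\}$ has a regression matrix $X_{(m)}$ of full column rank $k_m$, determined by $x_1,\ldots,x_n$. The models need not be nested. Let $P_{(m)}$ be the orthogonal projection onto the column space of $X_{(m)}$, and let $A_{(m)}=I_n-P_{(m)}$. For $w$ in

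$$\mathcal W=\Big\{w\in[0,1]^{M_n}:\sum_{m=1}^{M_n}w_m=1\Big\},$$

put $P(w)=\sum_m w_mP_{(m)}$ and $\widehat\mu(w)=P(w)y$. The loss, the risk, and the minimum risk are

$$L_n(w)=\|\widehat\mu(w)-\mu\|^2,\qquad R_n(w)=\mathbb E\{L_n(w)|x_1,\ldots,x_n\},\qquad \xi_n=\inf_{w\in\mathcal W}R_n(w).$$

Limits are taken as $n\to\infty$.

## 3. HOMOSCEDASTIC ERROR AND MMA

Suppose that every $\sigma_i^2$ equals a constant $\sigma^2$. Let $\widehat w_{\rm MMA}$ minimize the Mallows criterion

$$\mathcal C_n(w)=\|y-\widehat\mu(w)\|^2+2\sigma^2\sum_{m=1}^{M_n}w_mk_m$$

over $\mathcal W$. We take $\sigma^2>0$, since otherwise $\mathcal C_n=L_n$.

**Assumption 1.** There is a constant $\upsilon<\infty$ such that $\mathbb E(e_i^4|x_i)\le\upsilon$ almost surely for every $i$.

**Assumption 2.** $M_n^2/\xi_n\to0$ almost surely.

**THEOREM 1** (Zhang, 2021). *With homoscedastic errors, Assumptions 1 and 2 imply that*

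$$\frac{L_n(\widehat w_{\rm MMA})}{\inf_{w\in\mathcal W}L_n(w)}\to1\quad\text{in probability.}\tag{1}$$

Appendix A.2 contains the proof.

### 3.1. Discussion of the Proof

The proof shows that $L_n(w)$ and $\mathcal C_n(w)-\|e\|^2$ both have mean $R_n(w)$ and variance at most a constant times $R_n(w)$. Uniformity in $w$ costs a factor $O_p(M_n)$. Both quantities therefore equal $R_n(w)\{1+O_p(M_n\xi_n^{-1/2})\}$ uniformly, and Assumption 2 makes the relative error vanish.

The individual tools are classical. Comparing both the criterion and the loss with the risk is the strategy of Li (1987). Lemma A.2 is a second-moment version of the inequalities of Whittle (1960). Lemma A.1 is the orthonormal basis argument familiar in model selection; see, for example, Baraud (2000). It is also a coordinate-free relative of a step in Zhang (2021), which combines a matrix Cauchy–Schwarz inequality (Rao, 1973) with Markov's inequality.

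The saving comes from how that step is used. Zhang applies it to linear forms in $w$, normalized by a quadratic form that bounds the risk from below. Terms quadratic in $w$ must first be split into $M_n$ linear forms, and their covariance matrices must be computed and compared with the normalizing matrix. We instead regard the products $w_mw_s$ as coefficients and normalize each random variable by its own second moment. The covariances then never need to be computed. Table 1 summarizes the difference.

**TABLE 1.** Two proofs of Theorem 1

| Ingredient | Zhang (2021) | This article |
|---|---|---|
| Uniformity in $w$ | Four separate arguments | One use of Lemma A.1 |
| Second moments | Four covariance calculations for random vectors | One scalar inequality |
| Quadratic forms in $e$ | Exact moment formula (Wiens, 1992) and trace inequalities | A sum of uncorrelated terms |
| Terms quadratic in $w$ | A maximum over models, bounded by a sum | No separate treatment |
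| Final step | A cited lemma | Two lines |

Two further conclusions follow at no extra cost, as shown at the end of Appendix A.2. First, with homoscedastic errors and Assumption 1 alone, for every $n$ and $0<\delta<1$,

$$\Pr\Big\{L_n(\widehat w_{\rm MMA})>\Big(\frac{1+\delta}{1-\delta}\Big)^2\inf_{w\in\mathcal W}L_n(w)\ \Big|\ x_1,\ldots,x_n\Big\}\le\frac{256\,\upsilon M_n^2}{\sigma^2\delta^2\xi_n}.\tag{2}$$

Second, for nested models, Assumption 2 in Theorem 1 can be weakened to $M_n/\xi_n\to0$ almost surely.

## 4. HETEROSKEDASTIC ERROR AND JMA

Now let the variances differ. The $i$th entry of $\widetilde\mu_{(m)}$ is the least squares prediction of $y_i$ from model $m$ fitted without observation $i$. Put $\widetilde\mu(w)=\sum_mw_m\widetilde\mu_{(m)}$. The weight vector $\widehat w_{\rm JMA}$ of Hansen and Racine (2012) minimizes

$$\mathcal J_n(w)=\|y-\widetilde\mu(w)\|^2$$

over $\mathcal W$. Define the jackknife risk $\widetilde R_n(w)=\mathbb E\{\|\widetilde\mu(w)-\mu\|^2|x_1,\ldots,x_n\}$. Let $h_{m,ii}$ be the $i$th diagonal entry of $P_{(m)}$, and set $\bar h=\max_{m,i}h_{m,ii}$ and $\bar k=\max_mk_m$.

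**Assumption 3.** There is a constant $\underline\sigma^2>0$ such that $\sigma_i^2\ge\underline\sigma^2$ almost surely for every $i$.

**Assumption 4.** Almost surely, $\bar h\to0$ and $\bar h\bar k/\xi_n\to0$.

**Assumption 5.** $\sup_{w\in\mathcal W}|\widetilde R_n(w)/R_n(w)-1|\to0$ in probability.

**THEOREM 2.** *Under Assumptions 1–5,*

$$\frac{L_n(\widehat w_{\rm JMA})}{\inf_{w\in\mathcal W}L_n(w)}\to1\quad\text{in probability.}\tag{3}$$

*Moreover, under Assumptions 1 and 4, a sufficient condition for Assumption 5 is*

$$\bar h^2\,\xi_n^{-1}\max_m\|A_{(m)}\mu\|^2\to0\quad\text{almost surely.}\tag{4}$$

Appendix A.3 contains the proof.

### 4.1. Discussion of Assumption 5

Assumptions 1–4 are those of Zhang (2021). Theorem 2 of that paper lists Assumptions 1 and 4, and its proof uses all four. Our Assumption 5 is its equation (A.33), which is asserted there to follow from $\bar h\to0$ by an argument of Hansen and Racine (2012).

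In standard designs Assumption 5 is harmless. Suppose that, almost surely, $\|\mu\|^2=O(n)$ and $h_{m,ii}\le\Lambda k_m/n$ for a constant $\Lambda$. The latter is the leverage condition of Li (1987) and Andrews (1991). Then

$$\bar h^2\max_m\|A_{(m)}\mu\|^2\le\Lambda\bar h\bar k\,\|\mu\|^2/n=O(\bar h\bar k),$$

so (4) follows from Assumption 4. In general, however, Assumptions 1–4 do not suffice.

**PROPOSITION 1.** *There is a nonrandom design with two non-nested models, a polynomially growing mean, and independent standard normal errors for which Assumptions 1–4 hold, while the ratio in (3) tends to infinity in probability along $n=4,8,12,\ldots$.*

The construction is in Appendix A.4. The two models have large biases that nearly cancel at equal weights. Leaving out an observation inflates these biases by slightly different factors, so JMA chooses slightly unequal weights. The bias left uncancelled dominates the minimum loss.

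## 5. CONCLUSIONS

With independent homoscedastic errors, bounded fourth moments, and $M_n^2/\xi_n\to0$, the optimality of MMA follows from a pointwise variance bound and a dimension count. The same argument proves the optimality of JMA under Assumptions 1–5, and the last of these cannot be omitted. We have not determined whether $M_n/\xi_n\to0$ suffices for non-nested models under fourth moments alone.

## APPENDIXES

### A.1. NOTATION AND PRELIMINARY RESULTS

Unless stated otherwise, moments are conditional on $x_1,\ldots,x_n$. Under this conditioning, the $e_i$ are independent with mean zero. We write $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms. Assumption 1 gives $\sigma_i^2\le\upsilon^{1/2}$.

**LEMMA A.1.** *Let $\mathcal V$ be the linear span of $d$ square-integrable random variables. There is a random variable $S\ge0$ with $\mathbb ES\le d$ such that, almost surely,*

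$$Z^2\le S\,\mathbb EZ^2\quad\text{for all }Z\in\mathcal V.$$

**Proof.** Take a basis $U_1,\ldots,U_r$ of $\mathcal V$ that is orthonormal in $L^2$, and put $S=\sum_jU_j^2$. Then $\mathbb ES=r\le d$. Outside one null set, the expansion $Z=\sum_j\mathbb E(ZU_j)U_j$ holds for the $d$ spanning variables, and hence for all $Z\in\mathcal V$. The squared coefficients sum to $\mathbb EZ^2$, so the Cauchy–Schwarz inequality gives the claim. □

**LEMMA A.2.** *Under Assumption 1, for every fixed vector $a$ and square matrix $B$,*

$$\mathrm{var}(a^{\rm T}e+e^{\rm T}Be)\le2\upsilon^{1/2}\|a\|^2+4\upsilon\|B\|_F^2.$$

**Proof.** The products $e_ie_j$, $i\le j$, are pairwise uncorrelated and have variances at most $\upsilon$. Their coefficients in $e^{\rm T}Be$ are $B_{ii}$ for $i=j$ and $B_{ij}+B_{ji}$ for $i<j$. Hence $\mathrm{var}(e^{\rm T}Be)\le2\upsilon\|B\|_F^2$. Also, $\mathrm{var}(a^{\rm T}e)\le\upsilon^{1/2}\|a\|^2$. Now use $\mathrm{var}(U+V)\le2\,\mathrm{var}(U)+2\,\mathrm{var}(V)$. □

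### A.2. PROOF OF THEOREM 1

Besides Assumption 1 and $M_n^2/\xi_n\to0$ in probability, we use only the following facts, which hold here with $\underline\sigma^2=\sigma^2$:

$$\sigma_i^2\ge\underline\sigma^2>0,\qquad\|P(w)\|_{\rm op}\le2,\qquad\mathcal C_n(w)=\|y-P(w)y\|^2+2\,\mathrm{tr}\{P(w)\Omega\}.\tag{A.1}$$

We do not use symmetry or idempotence of the $P_{(m)}$, so the argument will also serve for Theorem 2.

*Step 1: a fixed weight vector.* Write $P=P(w)$ and $b=\mu-P\mu$. Since $\widehat\mu(w)-\mu=Pe-b$,

$$R_n(w)=\|b\|^2+\mathrm{tr}(P\Omega P^{\rm T})\ge\|b\|^2+\underline\sigma^2\|P\|_F^2.$$

Expanding the squares gives

$$\begin{aligned}Z_1(w)&:=L_n(w)-R_n(w)=-2b^{\rm T}Pe+e^{\rm T}P^{\rm T}Pe-\mathrm{tr}(P\Omega P^{\rm T}),\\ Z_2(w)&:=\mathcal C_n(w)-\|e\|^2-L_n(w)=2b^{\rm T}e-2e^{\rm T}Pe+2\,\mathrm{tr}(P\Omega).\end{aligned}$$

Each has the form $a^{\rm T}e+e^{\rm T}Be$ minus its mean, with $\|a\|\le4\|b\|$ and $\|B\|_F\le2\|P\|_F$. By Lemma A.2, with $c=32\upsilon/\underline\sigma^2$,

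$$\mathbb EZ_j(w)^2\le32\upsilon^{1/2}\|b\|^2+16\upsilon\|P\|_F^2\le cR_n(w),\qquad j=1,2.\tag{A.2}$$

*Step 2: all weight vectors.* Both $P$ and $b=\sum_mw_m(\mu-P_{(m)}\mu)$ are linear in $w$. Thus $Z_1(w)$ is a quadratic form in $w$ and $Z_2(w)$ is a linear form in $w$. Together they have at most $M_n^2+M_n\le2M_n^2$ random coefficients, all square-integrable. Apply Lemma A.1 to the span of these coefficients. With (A.2), it gives, almost surely,

$$Z_j(w)^2\le cSR_n(w)\le(cS/\xi_n)R_n(w)^2\qquad\text{for all }w\in\mathcal W,\ j=1,2.$$

Put $\varepsilon_n=2(cS/\xi_n)^{1/2}$, interpreted as $\infty$ if $\xi_n=0$. Then, for all $w\in\mathcal W$,

$$|L_n(w)-R_n(w)|\le\varepsilon_nR_n(w),\qquad\big|\mathcal C_n(w)-\|e\|^2-R_n(w)\big|\le\varepsilon_nR_n(w).\tag{A.3}$$

By Markov's inequality, for every $\delta>0$,

$$\Pr(\varepsilon_n>\delta\,|\,x_1,\ldots,x_n)\le\min\{1,\ 8cM_n^2/(\delta^2\xi_n)\}.\tag{A.4}$$

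Bounded convergence shows that $\varepsilon_n\to0$ in unconditional probability.

*Step 3: the minimizer.* Let $\widehat w$ minimize $\mathcal C_n$, and hence $\mathcal C_n-\|e\|^2$. When $\varepsilon_n<1$, the second and then the first inequality in (A.3) give

$$1\le\frac{R_n(\widehat w)}{\xi_n}\le\frac{1+\varepsilon_n}{1-\varepsilon_n},\qquad1\le\frac{L_n(\widehat w)}{\inf_{w\in\mathcal W}L_n(w)}\le\Big(\frac{1+\varepsilon_n}{1-\varepsilon_n}\Big)^2.\tag{A.5}$$

This proves (1). □

**The two claims in Section 3.1.** Inequality (2) follows from (A.4) and (A.5). For nested models, $P_{(m)}P_{(s)}$ equals $P_{(m)}$ or $P_{(s)}$, so $P(w)^2$ is a linear combination of the $P_{(m)}$. All the $Z_j(w)$ then lie in the span of the $2M_n+1$ variables $\mu^{\rm T}e$, $\mu^{\rm T}P_{(m)}e$, and $e^{\rm T}P_{(m)}e-\sigma^2k_m$. Step 2 therefore holds with $\mathbb ES\le2M_n+1$, and $M_n/\xi_n\to0$ suffices.

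### A.3. PROOF OF THEOREM 2

We work on the event $\bar h\le1/2$, which depends only on the regressors and has probability tending to one. Let $D_{(m)}$ be diagonal with entries $(1-h_{m,ii})^{-1}$, and put $Q_{(m)}=D_{(m)}-I_n$. The standard leave-one-out identity for least squares (see, e.g., Racine, 1997) is

$$y-\widetilde\mu_{(m)}=D_{(m)}A_{(m)}y.\tag{A.6}$$

Hence $\widetilde\mu_{(m)}=\widetilde P_{(m)}y$, where

$$\widetilde P_{(m)}=I_n-D_{(m)}A_{(m)}=P_{(m)}-Q_{(m)}A_{(m)}.$$

The $i$th diagonal entry of $Q_{(m)}$ lies in $[0,2h_{m,ii}]$, and $\sum_ih_{m,ii}=k_m$. Therefore

$$\|Q_{(m)}\|_{\rm op}\le2\bar h\le1,\qquad\|Q_{(m)}\|_F^2\le4\bar h\bar k.\tag{A.7}$$

**Proof of (3).** The matrix $\widetilde P(w)=\sum_mw_m\widetilde P_{(m)}$ has operator norm at most 2. As in Li (1987) and Hansen and Racine (2012), we use the fact that its diagonal is zero, which gives $\mathrm{tr}\{\widetilde P(w)\Omega\}=0$. With Assumption 3, this shows that (A.1) holds with $\widetilde P(w)$ and $\mathcal J_n$ in place of $P(w)$ and $\mathcal C_n$.

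By Assumptions 2 and 5, $M_n^2/\inf_w\widetilde R_n(w)\to0$ in probability. The first part of (A.5) then gives $\widetilde R_n(\widehat w_{\rm JMA})/\inf_w\widetilde R_n(w)\to1$ in probability. By Assumption 5, also $R_n(\widehat w_{\rm JMA})/\xi_n\to1$ in probability.

Next, apply Steps 1 and 2 to $P(w)$ itself, with $\mathcal C_n$ defined by (A.1). They give $\sup_w|L_n(w)/R_n(w)-1|\to0$ in probability. The last two limits imply (3). □

**Proof that (4) is sufficient.** We have $\widehat\mu(w)-\widetilde\mu(w)=\sum_mw_mQ_{(m)}A_{(m)}y$. By Minkowski's inequality and (A.7), for all $w\in\mathcal W$,

$$\big\{\widetilde R_n(w)^{1/2}-R_n(w)^{1/2}\big\}^2\le\max_m\mathbb E\|Q_{(m)}A_{(m)}y\|^2\le4\bar h^2\max_m\|A_{(m)}\mu\|^2+4\upsilon^{1/2}\bar h\bar k.$$

The right side is $o(\xi_n)$ almost surely, by (4) and Assumption 4. Dividing by $R_n(w)\ge\xi_n$ yields Assumption 5. □

### A.4. PROOF OF PROPOSITION 1

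Let the $e_i$ be independent standard normal variables. Define

$$\mu_i=\lceil i/4\rceil^4,\qquad u_i=(-1)^i\lceil i/4\rceil^2,\qquad(v_1,v_2,\ldots)=(1,1,-1,-1,1,1,-1,-1,\ldots).$$

Take $x_i=(\mu_i+u_i,\ v_i,\ \mu_i-u_i)$ and the two models

$$X_{(1)}=(\mu+u,\ v),\qquad X_{(2)}=\mu-u.$$

Assumptions 1 and 3 hold. Below, $a_n\asymp b_n$ means that $a_n/b_n$ stays between two positive constants for large $n$.

*Biases and leverages.* Let $n$ be a multiple of 4. Then $\mu,u,v$ are mutually orthogonal, with $\|\mu\|^2\asymp n^9$, $\|u\|^2\asymp n^5$, and $\|v\|^2=n$. Put $T=\|\mu\|^2+\|u\|^2$, $\gamma=\|u\|^2/T$, and $g=(1-\gamma)u$. Direct projection gives

$$A_{(1)}\mu=\gamma\mu-g,\qquad A_{(2)}\mu=\gamma\mu+g,\qquad\|\gamma\mu\|\asymp n^{1/2},\qquad\|g\|\asymp n^{5/2}.\tag{A.8}$$

The leverages are

$$h_{1,ii}=n^{-1}+(\mu_i+u_i)^2/T,\qquad h_{2,ii}=(\mu_i-u_i)^2/T.$$

Uniformly in $i$, both are $O(n^{-1})$ and their difference is $n^{-1}+O(n^{-3})$. Consequently,

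$$\|D_{(1)}-(1+n^{-1})D_{(2)}\|_{\rm op}=O(n^{-2}).\tag{A.9}$$

*Assumptions 2 and 4.* Adding observations cannot decrease the residual sum of squares $\|A_{(m)}\mu\|^2$, nor the matrix $X_{(m)}^{\rm T}X_{(m)}$ in the positive semidefinite order. Comparison with the preceding multiple of 4 therefore shows that, for all large $n$, we have $\bar h=O(n^{-1})$ and $\|A_{(m)}\mu\|^2\ge c_1n^5$ for some $c_1>0$. It follows that, for some $c_2>0$ and all $w\in\mathcal W$,

$$R_n(w)^{1/2}\ge\|\mu-P(w)\mu\|\ge\frac{\mu^{\rm T}\{\mu-P(w)\mu\}}{\|\mu\|}=\frac{\sum_mw_m\|A_{(m)}\mu\|^2}{\|\mu\|}\ge c_2n^{1/2}.$$

Since $M_n=\bar k=2$, Assumptions 2 and 4 hold along the full sequence.

*The JMA weights.* Return to multiples of 4, and put $t(w)=w_2-(1+n^{-1})w_1$. By (A.6), (A.8), (A.9), and $\|e\|=O_p(n^{1/2})$,

$$y-\widetilde\mu(w)=t(w)D_{(2)}g+r(w),\qquad\sup_{w\in\mathcal W}\|r(w)\|=O_p(n^{1/2}).$$

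Some $w\in\mathcal W$ has $t(w)=0$. The minimizer $\widehat w=\widehat w_{\rm JMA}$ therefore satisfies

$$|t(\widehat w)|\,\|D_{(2)}g\|\le2\sup_{w\in\mathcal W}\|r(w)\|.$$

Since $\|D_{(2)}g\|\ge\|g\|$, we obtain $t(\widehat w)=O_p(n^{-2})$. Hence $\widehat w_1\to1/2$ and

$$n(\widehat w_2-\widehat w_1)=\widehat w_1+n\,t(\widehat w)\to1/2$$

in probability.

*The losses.* By (A.8), uniformly over $\mathcal W$,

$$L_n(w)^{1/2}=|w_2-w_1|\,\|g\|+O_p(n^{1/2}).$$

Thus $L_n(\widehat w)=\{1/4+o_p(1)\}\|g\|^2/n^2$, where $\|g\|^2/n^2\asymp n^3$. The loss at equal weights is $O_p(n)$. The ratio in (3) therefore tends to infinity in probability along multiples of 4. □
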